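# MULTIPLE DECISIONS WITH AN UNKNOWN ERROR DENSITY

Claude

*Autonomous unpublished manuscript*

One of several known messages is observed repeatedly in additive noise whose density is arbitrary, or is only known to have a symmetry. We ask when one rule attains the Chernoff exponent for all densities under which the signal is not too strong. For equidistant messages this happens if and only if the characteristic function of their letter differences is positive and bounded away from zero. Whenever these functions are real, the largest attainable fraction of the exponent for weak signals is found. In the slippage problem adaptation is possible exactly when there are at least five populations.

## 1 Repeated Messages and Adaptation

Let $\theta_1,\dots,\theta_g$ be distinct known messages, $\theta_i=(\theta_{i1},\dots,\theta_{iN})$, with letters $\theta_{il}\in\mathbb R^d$. One of them is sent $n$ times, and the data are
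$$x_{jl}=\theta_{il}+\varepsilon_{jl},\qquad j=1,\dots,n,\quad l=1,\dots,N.$$
The errors are independent with a common Lebesgue density $f$, which is the nuisance parameter. It ranges over the class $\mathcal F$ of all densities invariant under a given compact group $G$ of orthogonal matrices. If $G$ is trivial, nothing is known about $f$.

Denote by $F_i^f$ the law of one repetition $x_j=(x_{j1},\dots,x_{jN})$, and by $P_i^f$ the law of the sample. For laws with densities $p,q$ put
$$H_s(P,Q)=\log\int p^sq^{1-s},\qquad A(P,Q)=\int\sqrt{pq}.$$
A rule $\delta$ is judged by its exponent
$$R(\delta,f)=\limsup_{n\to\infty}\frac1n\log\max_iP_i^f(\delta\ne i).$$
For known $f$ the smallest possible value is
$$\rho_f=\max_{i\ne k}\inf_{0<s<1}H_s(F_i^f,F_k^f)<0$$
(Chernoff, 1952; Krafft and Puri, 1974). We also need the weighted form of this bound (Rukhin, 2000, Lemma 1). For positive densities $f,h$, real $t_1,t_2$, $i\neq k$ and any rule,
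$$\max\{R(\delta,f)+t_1,\;R(\delta,h)+t_2\}\ge\inf_{0<s<1}\big[H_s(F_i^f,F_k^h)+st_1+(1-s)t_2\big].\tag{1}$$

A rule not depending on $f$ is *adaptive* on a class of densities if $R(\delta,f)=\rho_f$ throughout this class. Rukhin (1982, 1984, 2000) characterized adaptation for finitely many nuisance values, and Liese and Miescke (1999) treated selection problems and exponential families. Section 3 of Rukhin (2000) shows that adaptation can fail already for a normal and a double exponential density. In contrast, a center of symmetry can be *estimated* adaptively (Stein, 1956; Stone, 1975).

This leaves open whether any problem of this kind is adaptive when the whole density is unknown, and how much is lost in the others. We study these questions on the classes
$$\mathcal F_C=\{f\in\mathcal F:\rho_f\ge-C\},\qquad C>0,$$
which limit the strength of the signal but impose no smoothness, tail or shape condition. Section 4 shows that such a limit cannot be dropped.

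Let $\Gamma$ be uniformly distributed on $G$, and put
$$\chi_{ikl}(\omega)=E\,e^{\mathbf i\,\omega\cdot\Gamma(\theta_{il}-\theta_{kl})},\qquad\chi_{ik}=\frac1N\sum_{l=1}^N\chi_{ikl}.$$
Call the messages *balanced* if all $\chi_{ik}$ are real, and *equidistant* if $\operatorname{Re}\chi_{ik}$ is the same for all $i\ne k$. Two messages are always equidistant, and balance is automatic if $-I\in G$. We prove that equidistant messages admit an adaptive rule on some $\mathcal F_C$ if and only if
$$\text{all }\chi_{ik}\text{ are real and}\quad m=\min_{i\ne k}\inf_\omega\chi_{ik}(\omega)>0.\tag{2}$$
For comparison, Stein's condition for adaptive estimation of a slope on the regressors $\theta_{il}-\theta_{kl}$ is that they sum to zero (see Bickel et al, 1993). It involves only the derivative of $\chi_{ik}$ at the origin, whereas (2) involves every frequency.

Section 3 gives the exact loss for all balanced messages. Measuring it by a fraction of the optimal exponent is an idea of Feder and Merhav (2002). The answer is a linear program akin to that of Oliveira and Vallentin (2010) for distance avoiding sets.

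The closest work to Section 4 is by Li, Nitinawarat and Veeravalli (2014), who identify one outlying sample on a finite alphabet when the two distributions are unknown and unrelated. They reach the optimal exponent only in the limit of infinitely many populations. Here the outlier is a known shift, and five populations suffice. Compton and Valiant (2025) and Wang and Gao (2026) attain two-point testing rates in location estimation, but under shape restrictions and up to logarithmic or constant factors.

## 2 Positivity Condition: Proof and Corollaries

Call a density *regular* if it is positive, infinitely differentiable and has finite Fisher information. All our negative results use only regular densities.

**Theorem 1** *If (2) holds, then there are $C>0$ and a rule $\delta$ such that*
$$R(\delta,f)\le\max\{\rho_f,-C\}\qquad\text{for all }f\in\mathcal F.$$
*This rule is adaptive on $\mathcal F_C$ and exponentially consistent everywhere. Conversely, if the messages are equidistant and some rule is adaptive on $\mathcal F_C$ for some $C>0$, then (2) holds.*

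We need five lemmas. The first turns bounds on affinities into a rule, using a tournament of robust tests in the manner of Le Cam (1973) and Birgé (1983).

**Lemma 1** *Let $\mathcal G\subset\mathcal F$, and let numbers $r_f\in[r_0,1]$, $r_0>0$, satisfy*
$$A(F_i^f,F_k^h)\le\sqrt{r_fr_h}\qquad\text{for all }f,h\in\mathcal G,\ i\ne k.\tag{3}$$
*Then some rule has $R(\delta,f)\le\log r_f$ for all $f\in\mathcal G$.*

PROOF. The points $(F_1^f,\dots,F_g^f,r_f)$ form a separable subset of $L_1^g\times\mathbb R$. Pair every member of a countable dense subset with every tolerance $1,\frac12,\frac13,\dots$, and enumerate the pairs as $(f_\nu,\epsilon_\nu)$. Say that $\nu$ *fits* $f$ if $|r_f-r_{f_\nu}|\le\epsilon_\nu$ and, for each $i$, the densities of $F_i^f$ and $F_i^{f_\nu}$ are within $\epsilon_\nu^2$ in $L_1$. Put
$$\lambda_\nu=\sqrt{r_{f_\nu}}+2\epsilon_\nu/\sqrt{r_0}.$$

For $i\ne k$ let $p,q$ be the densities of $F_i^{f_\nu},F_k^{f_\mu}$. With $\epsilon=\max(\epsilon_\nu,\epsilon_\mu)$ and $0/0=1$, define
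$$T=\frac{\sqrt q+\epsilon\sqrt p}{\sqrt p+\epsilon\sqrt q}.$$
Say that $(i,\nu)$ *beats* $(k,\mu)$ if $\prod_jT(x_j)<(\lambda_\mu/\lambda_\nu)^n$. Interchanging the two candidates inverts both sides, so they cannot beat each other. Let $\delta=i$ if some $(i,\nu)$ with $\nu\le n$ beats all $(k,\mu)$ with $k\ne i$, $\mu\le n$. At most one $i$ qualifies. If none does, let $\delta=1$.

One has $T\le1/\epsilon$ and $Tp\le\sqrt{pq}+\epsilon p$. Therefore, if $\nu$ fits $f$,
$$\int T\,dF_i^f\le\sqrt{r_{f_\nu}r_{f_\mu}}+2\epsilon\le\lambda_\nu\lambda_\mu .$$
By Markov's inequality, $(i,\nu)$ fails to beat $(k,\mu)$ with $P_i^f$-probability at most $\lambda_\nu^{2n}$. Thus $P_i^f(\delta\ne i)\le gn\lambda_\nu^{2n}$ for $n\ge\nu$. It remains to choose fitting indices with $\epsilon_\nu\to0$. □

In the next two lemmas fix $i\ne k$ and $f,h\in\mathcal F$, and write $\Delta_l=\theta_{il}-\theta_{kl}$, $\phi=\sqrt f$, $\psi=\sqrt h$. The formula
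$$S_l\psi(y)=\tfrac12E\big[\psi(y+\Gamma\Delta_l)+\psi(y-\Gamma\Delta_l)\big]$$
defines a self-adjoint contraction of $L_2(\mathbb R^d)$. The average $S_{ik}=N^{-1}\sum_lS_l$ has Fourier multiplier $\operatorname{Re}\chi_{ik}$. The numbers
$$\alpha_l=\langle\phi,S_l\phi\rangle,\qquad\beta_l=\langle\psi,S_l\psi\rangle,\qquad b_l=\langle\phi,S_l\psi\rangle$$
lie in $[0,1]$.

**Lemma 2** *For balanced messages, $e^{\rho_f}=\max_{i\ne k}A(F_i^f,F_k^f)$, and*
$$A(F_i^f,F_k^f)=\prod_l\alpha_l,\qquad A(F_i^f,F_k^h)\le\prod_lb_l\le\langle\phi,S_{ik}\psi\rangle^N,\tag{4}$$
$$\langle\phi,S_{ik}\phi\rangle\le1-\frac{1-A(F_i^f,F_k^f)}N.\tag{5}$$

PROOF. The integral $I_s(\Delta)=\int f(y)^sh(y+\Delta)^{1-s}dy$ depends only on the orbit $G\Delta$, and $H_s(F_i^f,F_k^h)=\sum_l\log I_s(\Delta_l)$. Since $\chi_{ik}$ is real, the sum of the laws of the vectors $\Gamma\Delta_l$ is symmetric. Orbits are equal or disjoint, so each orbit occurs among the $G\Delta_l$ as often as its negative.

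For $h=f$ one has $I_s(-\Delta)=I_{1-s}(\Delta)$. Hence the convex function $H_s(F_i^f,F_k^f)$ is symmetric about $s=\frac12$ and is minimal there. This gives the formula for $\rho_f$ and the equality in (4). In general,
$$A(F_i^f,F_k^h)^2=\prod_lI_{1/2}(\Delta_l)I_{1/2}(-\Delta_l),$$
and two applications of the arithmetic-geometric mean inequality complete (4). Finally, (5) says that $\sum(1-\alpha_l)\ge1-\prod\alpha_l$. □

**Lemma 3** *Assume (2) and put $\kappa=\frac13\log(1+Nm)$. If $A(F_i^f,F_k^f)$ and $A(F_i^h,F_k^h)$ are at least $e^{-\kappa}$, then*
$$A(F_i^f,F_k^h)^2\le A(F_i^f,F_k^f)\,A(F_i^h,F_k^h).$$

PROOF. We may assume that $c=\langle\phi,\psi\rangle<1$. Let $\phi,\xi$ be an orthonormal basis of the plane spanned by $\phi$ and $\psi$. Let $M_l$ be the matrix of the form $\langle\cdot,S_l\cdot\rangle$ in this basis, and $D_l=-\det M_l$. A change of basis gives
$$b_l^2-\alpha_l\beta_l=(1-c^2)D_l.$$
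The eigenvalues of $M_l$ lie in $[-1,1]$. So $D_l\le1$, and the inequality $\det(I-M_l)\ge0$ reads
$$D_l\le1-\alpha_l-\langle\xi,S_l\xi\rangle .$$
By (2), $\sum_l\langle\xi,S_l\xi\rangle\ge Nm$. Also
$$\sum_l(1-\alpha_l)\le-\log\prod_l\alpha_l\le\kappa,\qquad\sum_l\Big(\frac1{\alpha_l\beta_l}-1\Big)\le\prod_l\frac1{\alpha_l\beta_l}-1\le e^{2\kappa}-1.$$
Consequently
$$\sum_l\frac{D_l}{\alpha_l\beta_l}\le\sum_lD_l+\sum_l\Big(\frac1{\alpha_l\beta_l}-1\Big)\le\kappa-Nm+e^{2\kappa}-1\le e^{3\kappa}-1-Nm=0.$$
Since $1+t\le e^t$, it follows that $\prod_lb_l^2/(\alpha_l\beta_l)\le1$. Now apply (4). □

The unfavorable densities are broad normal densities modulated by waves. Fix nonzero frequencies $\omega_1,\dots,\omega_Q\in\mathbb R^d$ and positive weights $\sigma_1,\dots,\sigma_Q$ with sum 1. A *pattern* $u=(u_1,\dots,u_Q)$ consists of piecewise continuous $2\pi$-periodic functions with mean value 1, bounded away from $0$ and $\infty$. Let $U$ be uniform on $[0,2\pi)$ and independent of all other variables.

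**Lemma 4** *To each pattern $u$ one can assign regular densities $f_L^u\in\mathcal F$, $L=1,2,\dots$, so that for all patterns $u,v$, all $\Delta$ and $0<s<1$,*
$$\lim_{L\to\infty}\int f_L^u(y)^sf_L^v(y+\Delta)^{1-s}dy=\sum_q\sigma_q\,E\big[u_q(U)^sv_q(U+\omega_q\cdot\Gamma\Delta)^{1-s}\big].\tag{6}$$

PROOF. Let $Y$ have the standard normal density $w$. Split $\mathbb R^d$ into centered spherical shells $B_q$ with $P(Y\in B_q)=\sigma_q$, and let $q(y)$ be the index of the shell containing $y$. The function
$$\tau_q(y)=\max_{\gamma\in G}\gamma\omega_q\cdot y$$
is convex, positively homogeneous and $G$-invariant. Its gradient exists almost everywhere and belongs to the orbit $G\omega_q$. Given $Y\in B_q$, the law of $\nabla\tau_q(Y)$ is $G$-invariant, so $\nabla\tau_q(Y)\cdot\Delta$ is distributed as $\omega_q\cdot\Gamma\Delta$.

The gradient of a Lipschitz function vanishes almost everywhere on each level set. Hence $\tau_q\ne0$ almost everywhere, and $\tau_q(Y)=|Y|\tau_q(Y/|Y|)$ has a density. Put $\tau(y)=\tau_{q(y)}(y)$. By the Riemann–Lebesgue lemma, $E\,V(Y)e^{\mathbf i\nu L\tau(Y)}\to0$ for every bounded measurable $V$ and integer $\nu\ne0$. Thus, in distribution,
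$$\big(q(Y),\nabla\tau(Y),L\tau(Y)\bmod2\pi\big)\to\big(q(Y),\nabla\tau(Y),U\big).\tag{7}$$

Define $G$-invariant functions by $\tilde f_L^u(Ly)=L^{-d}w(y)\,u_{q(y)}(L\tau(y))$. For them the integral in (6) equals
$$\int w(y)^sw(y')^{1-s}\,u_{q(y)}(L\tau(y))^s\,v_{q(y')}(L\tau(y'))^{1-s}\,dy,\qquad y'=y+\Delta/L.$$
Here $w(y)^sw(y')^{1-s}\to w(y)$ in $L_1$. For almost every $y$, eventually $q(y')=q(y)$, and $L\tau(y')-L\tau(y)\to\nabla\tau(y)\cdot\Delta$. So (6) follows from (7), because the discontinuities of the patterns have probability zero in the limit.

The case $u=v$, $\Delta=0$ shows that $\int\tilde f_L^u\to1$. Normalize $\tilde f_L^u$, and convolve it with a spherical normal density so narrow that it changes by at most $1/L$ in $L_1$. The result is regular and invariant. By Hölder's inequality the limits (6) are unchanged. □

If convex functions on $(0,1)$ converge pointwise to a function continuous on $[0,1]$, then their infima converge. Indeed, convergence is locally uniform, and near the end-points the functions are bounded below by extensions of nearby chords. Hence Lemma 4 also gives the limits of $\rho_f$ and of the right-hand side of (1).

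**Lemma 5** *Let $0\le p\le1$, $C>0$, and suppose that $R(\delta,f)\le p\rho_f$ for all regular $f\in\mathcal F_C$. Then for every $i\ne k$ there is a convex combination $\bar\chi$ of the functions $\operatorname{Re}\chi_{i'k'}$, $i'\ne k'$, such that*
$$|\chi_{ik}(\omega)|\le1-p+p\,\bar\chi(\omega)\qquad\text{for all }\omega.\tag{8}$$

PROOF. Take $0<\eta<\frac13$ with $N\log(1-2\eta)>-C$. For arbitrary phases $\vartheta_q$ put
$$u_q(t)=\big(\sqrt{1-\eta}+\sqrt{2\eta}\cos t\big)^2,\qquad v_q(t)=u_q(t+\vartheta_q).$$
Because $u_q$ is even, $E\,u_q(U)^su_q(U+t)^{1-s}$ is symmetric about $s=\frac12$, where it equals $1-\eta+\eta\cos t$. For $f=f_L^u$ and $h=f_L^v$, both $\rho_f$ and $\rho_h$ therefore tend to
$$\rho^0=\max_{i'\ne k'}\sum_l\log\Big(1-\eta+\eta\sum_q\sigma_q\operatorname{Re}\chi_{i'k'l}(\omega_q)\Big)>-C,$$
and (1) with $t_1=t_2=0$ yields
$$\sum_l\log\Big(1-\eta+\eta\sum_q\sigma_q\operatorname{Re}\big[e^{\mathbf i\vartheta_q}\chi_{ikl}(\omega_q)\big]\Big)\le p\rho^0.\tag{9}$$
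Choose the phases so that $e^{\mathbf i\vartheta_q}\chi_{ik}(\omega_q)\ge0$, divide by $N\eta$ and let $\eta\to0$. This gives
$$\min_{i'\ne k'}\sum_q\sigma_q\big[\,|\chi_{ik}(\omega_q)|-1+p-p\operatorname{Re}\chi_{i'k'}(\omega_q)\big]\le0.$$
As the frequencies and weights vary, the vectors of these sums, indexed by $(i',k')$, form a convex set which misses the open positive orthant. A separating hyperplane has a non-negative normal, and its normalized coordinates are the coefficients of $\bar\chi$. □

PROOF OF THEOREM 1. Assume (2), and put
$$C=\tfrac12(1-e^{-\kappa}),\qquad r_f=\max(e^{\rho_f},e^{-C}).$$
When Lemma 3 applies, it gives (3). Otherwise, say, $A(F_i^f,F_k^f)<e^{-\kappa}$. Since $S_{ik}$ is positive definite, (4), the Cauchy–Schwarz inequality and (5) show that
$$A(F_i^f,F_k^h)\le\langle\phi,S_{ik}\phi\rangle^{N/2}\le e^{-C}.$$
Thus (3) always holds, and Lemma 1 provides the rule.

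Conversely, let the messages be equidistant and let $\delta$ be adaptive on $\mathcal F_C$. Lemma 5 with $p=1$ gives $|\chi_{ik}|\le\operatorname{Re}\chi_{ik}$. So all $\chi_{ik}$ equal one non-negative function $\chi$.

A random vector $X$ with a non-negative characteristic function $\chi$ has the origin in its support. Indeed, with $Y$ standard normal and $t\ge1$,
$$E\,e^{-t|X|^2/2}=E\,\chi(\sqrt t\,Y)\ge\text{const}\cdot t^{-d/2},\tag{10}$$
which excludes exponential decay. Hence every two messages agree in some position.

Suppose now that $\inf\chi=0$. Fix $\eta$ as in Lemma 5 and choose $\omega$ with $N\chi(\omega)<\eta$. Use (9) with $\omega_1=\omega_2=\omega$, weights $1-\sigma,\sigma$, phases $0,\pi$, and a pair $(i,k)$ which attains the maximum in $\rho^0$. Writing $z_l=\operatorname{Re}\chi_{ikl}(\omega)$, we get
$$\Phi(\sigma):=\sum_l\log\big(1-\eta+\eta(1-2\sigma)z_l\big)\le\Phi(0),\qquad0<\sigma<1.$$
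Let $\eta'=\eta/(1-\eta)$. Then $z_l/(1+\eta'z_l)\le z_l$ for all $l$. In a position of agreement $z_l=1$, and this fraction equals $z_l-\eta$. Therefore
$$\Phi'(0)=-2\eta'\sum_l\frac{z_l}{1+\eta'z_l}\ge2\eta'\big(\eta-N\chi(\omega)\big)>0,$$
a contradiction. □

**Corollary 1** *If the messages are balanced and every two agree in more than half of the positions, then an adaptive rule exists on some $\mathcal F_C$.*

Indeed, (2) is then evident. Thus any balanced messages become adaptive when $N+1$ common letters are appended. By Theorem 1, no number of common letters helps two unbalanced messages.

A majority of agreements is not necessary. For trivial $G$, two messages with the differences $0,0,0,0,\pm1,\pm1,\pm2$ have $10\chi(\omega)=1+(1+2\cos\omega)^2$, so that (2) holds.

**Corollary 2** *If $N=1$, then no rule is adaptive on any $\mathcal F_C$, whatever the messages and the group $G$.*

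Otherwise (8) would give $\bar\chi\ge0$, and by (10) two messages would coincide.

## 3 Efficiency When Adaptation Fails

Define the *efficiency* of a rule by
$$\operatorname{eff}(\delta)=\lim_{C\downarrow0}\ \inf_{f\in\mathcal F_C}\frac{R(\delta,f)}{\rho_f}\in[0,1].$$
Its reciprocal is the factor by which the sample must grow, for weak signals and the worst density, to match the exponent available when $f$ is known.

**Theorem 2** *Let the messages be balanced. Denote by $p^*$ the largest $p\in[0,1]$ such that, for every $i\ne k$, (8) holds with some convex combination $\bar\chi$. Then $\max_\delta\operatorname{eff}(\delta)=p^*$. The maximum is attained by a rule with*
$$R(\delta,f)\le-p^*(1-e^{\rho_f})\qquad\text{for all }f\in\mathcal F.$$

PROOF. The largest $p$ exists because the coefficients of $\bar\chi$ range over a compact set. Lemma 5 applies to every non-negative $p<\operatorname{eff}(\delta)$, so $\operatorname{eff}(\delta)\le p^*$.

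Fix $i\neq k$, and let $B$ be the operator with multiplier $1-p^*+p^*\bar\chi$. By (8), Parseval's formula and the Cauchy–Schwarz inequality,
$$\langle\phi,S_{ik}\psi\rangle^2\le\langle\phi,B\phi\rangle\langle\psi,B\psi\rangle.$$
Applying (5) to each pair which enters $\bar\chi$, one obtains
$$\langle\phi,B\phi\rangle\le1-p^*(1-e^{\rho_f})/N.$$
Now (4) gives (3) with $r_f=\exp\{-p^*(1-e^{\rho_f})\}\ge e^{-1}$. The rule of Lemma 1 has the stated exponent, and hence efficiency at least $p^*$. □

**Corollary 3** *For balanced equidistant messages with $m=\inf_\omega\chi_{ik}(\omega)$,*
$$p^*=\min\Big\{1,\frac{1+m}{1-m}\Big\}.$$

In this case $\bar\chi=\chi_{ik}$, and (8) restricts $p$ only where $\chi_{ik}$ is negative. When $m=0$ the best efficiency is 1, although by Theorem 1 no rule is adaptive. For unbalanced messages Lemma 5 still bounds the efficiency from above, but we do not claim that this bound is attained.

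## 4 Adaptation in the Slippage Problem

Suppose that $g$ populations on the line have the same unknown density, except that one of them has slipped (cf. Mosteller, 1948). The amount of slippage is known and is taken as the unit. Thus $N=g$, $G$ is trivial, and $\theta_{il}$ equals 1 for $l=i$ and 0 otherwise. One has
$$\chi_{ik}(\omega)=\frac{g-2+2\cos\omega}g,\qquad m=\frac{g-4}g,$$
$$\rho_f=2\log a_f,\qquad a_f=\int\sqrt{f(y)f(y+1)}\,dy.$$
The best efficiency is $0,\frac12,1$ for $g=2,3,4$, and an adaptive rule exists on some $\mathcal F_C$ if and only if $g\ge5$. For such $g$ let $C_g$ be the supremum of these $C$.

**Theorem 3**

1. *For $g\ge5$ some rule has $R(\delta,f)\le\max\{\rho_f,\log\frac2{g-2}\}$ for all densities $f$.*
2. *For $g\ge2$ and $0<a<1$,*
$$\min_\delta\ \sup_{f:\,a_f\le a}R(\delta,f)=\log\Psi_g(a),\qquad\Psi_g(a)=\max_{a\le b\le1}b^2(1+a-b)^{g-2}.$$
3. *For $g\ge5$ one has $\log\frac{g-2}2\le C_g\le2\log\frac{g-2}2$. As $g\to\infty$, $C_g=\log g+O(\log\log g)$.*

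PROOF. Let $S\psi(y)=\frac12[\psi(y+1)+\psi(y-1)]$, $b=\langle\phi,S\psi\rangle$ and $c=\langle\phi,\psi\rangle$. By (4), $A(F_i^f,F_k^h)\le b^2c^{g-2}$. The operators $I\pm S$ are non-negative definite, so that
$$(c+b)^2\le(1+a_f)(1+a_h),\qquad(c-b)^2\le(1-a_f)(1-a_h).\tag{11}$$

*Part 1.* Put $r_f=\max\{a_f^2,2/(g-2)\}$ and $r=\sqrt{r_fr_h}$. Adding the inequalities (11) gives $b^2+c^2\le1+r$. Since $(g-2)r\ge2$, the function $(1+r-t)t^{(g-2)/2}$ increases on $[0,1]$. Comparing its values at $c^2$ and at 1 shows that $b^2c^{g-2}\le r$. This is (3), and Lemma 1 applies.

*Part 2.* If $a_f,a_h\le a$, then $b+c\le1+a$ and $0\le b,c\le1$. So $b^2c^{g-2}\le\Psi_g(a)$, and Lemma 1 with constant $r_f$ gives the upper bound.

For the lower bound let $W_z$ be the periodic function equal to $2(1-z)$ on $[0,\pi)$ and to $2z$ on $[\pi,2\pi)$. Use Lemma 4 with $\omega_1=\omega_2=\pi$, weights $1-\sigma,\sigma$, and
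$$u=(W_z,W_z),\qquad v=(W_z,W_{1-z}).$$
For $f=f_L^u$, $h=f_L^v$, both $a_f$ and $a_h$ tend to $a'=2\sqrt{z(1-z)}$. The limits (6) for $\Delta=0,\pm1$ are symmetric about $s=\frac12$. Thus (1) gives
$$\max\{R(\delta,f),R(\delta,h)\}\ge\log\big[b^2(1+a'-b)^{g-2}\big]+o(1),\qquad b=(1-\sigma)a'+\sigma.\tag{12}$$
Take the supremum over $\sigma$ and let $a'\uparrow a$.

*Part 3.* The lower bound follows from part 1. If $a'<2/(g-2)$, the bracket in (12) has a positive derivative at $b=a'$, so it exceeds $a'^2$ for small $\sigma$. This excludes adaptation for $C>-2\log a'$ and proves the first upper bound.

For large $g$ use the same frequencies, equal weights, and
$$u=(W_{\epsilon^2},W_{\epsilon^2}),\qquad v=(W_{\epsilon^2},W_{9\epsilon^2}),\qquad\epsilon^2=\frac1{200\,g\log g}.$$
The limits of $a_f$ and $a_h$ lie in $(\epsilon,2\epsilon)$ and $(\epsilon,4\epsilon)$. Let $Z$ take the values $\frac12,\frac32$ with equal probabilities. The limit (6) is at least $1-9\epsilon^2$ for $\Delta=0$. For $\Delta=\pm1$ it is at least
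$$(1-9\epsilon^2)\big[E(2\epsilon Z)^{2-2s}+\epsilon^{2s}\big].$$
Hence
$$\lim_{L\to\infty}\big[H_s(F_1^f,F_2^h)-s\rho_f-(1-s)\rho_h\big]\ge g\log(1-9\epsilon^2)+2\log K(s),\tag{13}$$
where
$$K(s)=\frac{E(2\epsilon Z)^{2-2s}+\epsilon^{2s}}{(2\epsilon)^s(4\epsilon)^{1-s}}.$$

Put $t=1-2s$, $\lambda=EZ\log Z>0.13$ and $D=\log(1/\epsilon)-\frac12(\lambda+\log2)$. Since $EZ=1$, Jensen's inequality gives $EZ^{1+t}\ge e^{\lambda t}$, whence
$$K(s)\ge e^{\lambda t/2}\cosh\big(\tfrac12\log2-Dt\big).$$
For $|\mu|\le1$ one has $\log\cosh y\ge\mu y-\mu^2$. With $\mu=\lambda/(2D)\sim\lambda/\log g$ this yields $\log K(s)\ge\frac\mu2\log2-\mu^2$ for all $s$. So the right-hand side of (13) is, uniformly in $s$, at least
$$\frac{\lambda\log2-9/200+o(1)}{\log g}>0.$$
By (1) with $t_1=-\rho_f$, $t_2=-\rho_h$, no rule is adaptive at both $f$ and $h$ when $L$ is large. Thus $C_g\le\log(200\,g\log g)$ for large $g$. □

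Part 2 describes the small cases at a fixed signal strength, where knowledge of $f$ gives the value $a^2$. One has $\Psi_2(a)=1$, so two populations permit no uniform exponential rate. For $a\ge\frac12$ one has $\Psi_3(a)=a$, so three populations retain exactly half of the exponent. Next,
$$\Psi_4(a)=\Big(\frac{1+a}2\Big)^4>a^2,$$
while for $g\ge5$ the equality $\Psi_g(a)=a^2$ holds exactly when $a\ge2/(g-2)$.

If the errors happen to be normal, the rule of part 1 attains the Chernoff exponent for slippages up to 1.27 standard deviations when $g=5$, and up to 2.35 when $g=10$. The exact value of $C_g$ is not determined here.

The tournament in part 1 can be replaced by the weighted likelihood rule of Rukhin (1984), applied to grouped data. Let $M=\lceil n^{1/3}\rceil$, reduce the observations modulo $M$, and group them into $M^2$ cells of length $1/M$. This produces a slippage problem on a cyclic group, with an unknown probability vector $\bar f$ and a shift by $M$ cells. Define $a_{\bar f}$ and $r_{\bar f}$ as before.

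**Proposition 1** *Let $g\ge5$, and let $\ell_i(\bar h)$ be the likelihood of the grouped data. The rule which chooses the least $i$ maximizing $\max_{\bar h}r_{\bar h}^{-n}\ell_i(\bar h)$ satisfies*
$$P_i^f(\delta\ne i)\le(n+1)^{gM^2}r_{\bar f}^{\,n}$$
*for every $n$, and it has the property in part 1 of Theorem 3.*

PROOF. The proof of (3) in part 1 applies unchanged on the cyclic group. Consider a table of cell counts at which the rule errs, and let $P$ be its probability. For some $k\ne i$ and $\bar h$, its probability $P'$ under $(k,\bar h)$ satisfies $r_{\bar f}^{-n}P\le r_{\bar h}^{-n}P'$. The table is a sufficient statistic, so $\sqrt{PP'}\le(r_{\bar f}r_{\bar h})^{n/2}$ by (3). Hence $P\le r_{\bar f}^{\,n}$. There are at most $(n+1)^{gM^2}=e^{o(n)}$ tables.

It remains to see that $a_{\bar f}\to a_f$. Both numbers change by at most $2\|f-f'\|_1^{1/2}$ when $f$ is replaced by a sub-probability density $f'$. For $M\ge4$ they coincide if $f'$ is constant on cells and vanishes outside $[-M/4,M/4]$. Such functions approximate $f$ in $L_1$ as $M\to\infty$. □

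## 5 More Examples

### 5.1 Center of Symmetry

Let $N=1$, $g=2$ and $G=\{I,-I\}$. Then $\chi(\omega)=\cos(\omega\cdot(\theta_1-\theta_2))$ and $p^*=0$. Thus the failure in Rukhin's example becomes total over the class of all symmetric densities. No positive fraction of the Chernoff exponent can be guaranteed, even for regular densities, whose center can be estimated adaptively.

### 5.2 Spherically Symmetric Errors

Let $N=1$, $g=2$, $d\ge2$, and let $G$ be the whole orthogonal group. Then $\chi(\omega)=\Omega_d(|\omega|\,|\theta_1-\theta_2|)$, where
$$\Omega_d(t)=(d/2-1)!\,(2/t)^{d/2-1}J_{d/2-1}(t).$$
The minimum $m_d$ of $\Omega_d$ is attained at the first positive zero of the Bessel function $J_{d/2}$ (see Oliveira and Vallentin, 2010, Section 3). Corollary 3 gives the following values.

| $d$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $m_d$ | −0.4028 | −0.2172 | −0.1323 | −0.0862 |
| $p^*$ | 0.426 | 0.643 | 0.766 | 0.841 |

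That zero exceeds $d/2$, so $|m_d|\le(d/2-1)!\,(4/d)^{d/2-1}$, and the loss $1-p^*$ decreases exponentially in $d$. The loss is exactly twice $m_d/(m_d-1)$, the Hoffman-type bound of Oliveira and Vallentin for the density of a set avoiding one distance.

### 5.3 Exchangeable Errors

Suppose that $g$ treatments, one of which has slipped, are compared in $n$ blocks, and that the errors within a block are only known to be exchangeable. Here $N=1$, $d=g$, $G$ permutes the coordinates, and $\theta_i$ is the $i$-th unit vector. Then
$$\chi(\omega)=\frac{\big|\sum_le^{\mathbf i\omega_l}\big|^2-g}{g(g-1)},\qquad m=-\frac1{g-1},\qquad p^*=1-\frac2g.$$
No number of treatments gives adaptation, so the independence assumed in Section 4 is essential.

### 5.4 Several Slipped Populations

Let $t$ of $N$ independent populations slip by one unit, $1\le t\le N/2$. These messages are balanced, but for $t>1$ they are not equidistant. The functions $\chi_{ik}$ are
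$$1-\frac{2r}N(1-\cos\omega),\qquad r=1,\dots,t.$$
The one with $r=1$ is pointwise largest, so it is the best choice of $\bar\chi$. The binding case of (8) is $r=t$, $\omega=\pi$, and Theorem 2 gives
$$p^*=\min\Big\{1,\frac{N-2t}2\Big\}.$$
The best efficiency is therefore $0$, $\frac12$ or $1$ according as the unslipped populations outnumber the slipped ones by zero, one, or at least two.
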